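# Sharp Bounds for Random Sampling with Removal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Draw $r$ out of $n$ constraints at random, discard $k$ of them by an arbitrary rule, and count the constraints violated by the solution of those that remain. For consistent spaces of dimension $\delta$, Gärtner, Lengler and Szedlák bounded the expected count by $33\frac nr\max\{\delta\log n,k\}$. We determine its worst-case value $F$, including the lower-order terms.

If $r\le n/2$ and $\delta+k=o(r)$, then up to an additive error of 2 we have $F=k+Q(\ln\binom r\delta-1+o(1))$, where $Q$ is an explicit hypergeometric quantile function. In particular, for fixed $\delta$ and $k$, with $r\to\infty$ and $r\ln r=o(n)$,
$$F=\frac nr\Big(\delta\ln r+k\ln\ln r+\ln\frac{\delta^k}{\delta!\,k!}-1+o(1)\Big).$$
The upper bound is strictly stronger than the union bound over bases known from sample compression. For $r\le n/2$ and $\delta+k=o(r)$, where that bound gives a tail probability $\lambda$, the true worst case is $1-e^{-\lambda}+o(1)$. If moreover $r=o(n)$, we characterize all limit distributions of the suitably normalized count. Finally, we determine $F-k$ up to an absolute constant factor for all $\delta\ge1$ and $\delta+k<r<n$.

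**Keywords and phrases** consistent space, sampling with removal, sample compression, Harris inequality

## 1 Introduction

A solution computed from a random sample tends to be good for the whole input if a few sampled elements suffice to describe it. The following game is the simplest instance. Sample $r$ of the $n$ vertices of a loopless directed graph. An adversary picks a sink of the induced subgraph, if there is one, and wins its outdegree in the whole graph. In a transitive tournament the expected gain is $(n-r)/(r+1)$. Other graphs offer a choice between several sinks, and the gain can be larger by a logarithmic factor. For $r=\lfloor\sqrt n\rfloor$, our results show that the best graph yields $\frac nr(\ln r-1+o(1))$.

The general model is that of a *consistent space*, due to Gärtner, Lengler and Szedlák [8]. Each subset $G$ of an $n$-element set $H$ of constraints has a set $V(G)\subseteq H\setminus G$ of violators, and some subset of $G$ with at most $\delta$ elements has the same violators. We draw a random $r$-set $R$, and an arbitrary rule deletes $k$ of its elements. Let $F=F(n,r,\delta,k)$ be the largest possible expected number of violators of the remaining set.

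Without removal, and under an additional locality axiom, the Sampling Lemma of Gärtner and Welzl [9] bounds the expectation by $\delta\frac{n-r}{r+1}$. Removal was studied by Campi and Garatti [3] for convex programs and by Gärtner [7] for LP-type problems. The main theorem of [8, Theorem 10] needs no locality and states that
$$F\le 33\,\frac nr\max\{\delta\log n,\,k\}. \tag{1}$$
That paper also gives lower bounds of the same order when $r=n^\alpha$ and $\delta$ is polynomially smaller than $r$. Its journal version with Clarkson [4] extends the theory to infinite spaces.

The proof of (1) is a union bound over bases. In learning theory, this is the sample compression argument of Littlestone and Warmuth [15, 6]. It has been adapted to training errors [10] and to sampling without replacement [5], and it allows $\log n$ in (1) to be replaced by $\log(er/\delta)$. We regard that improvement as known. For agnostic compression, Hanneke and Kontorovich [11] showed that the resulting rates are optimal up to constant factors. Better bounds hold under stability or locality assumptions [1], and in such settings exact worst-case tails have recently been found [2, 16]. These results do not apply to general consistent spaces. To our knowledge, the asymptotic value of $F$ was not known, nor whether the union bound is sharp.

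We answer both questions in terms of one function. Let $p_y$ be the probability that a fixed set of $k+y$ out of $n-\delta$ elements contains at most $k$ elements of a random $(r-\delta)$-set. Let $Q$ be the inverse of $y\mapsto-\ln p_y$, interpolated linearly (Definition 5), and let $L=\ln\binom r\delta$.

Our main result is Theorem 16 in Section 6. If $r\le n/2$ and $\delta+k=o(r)$, then
$$k+Q(L-1-o(1))-2\;\le\; F\;\le\; k+Q(L-1+o(1)).$$
Under the same assumptions, the largest possible probability of having at least $k+y$ violators is
$$1-\exp\Big(-\tbinom r\delta p_y\Big)+o(1).$$
For comparison, the union bound gives $k+Q(L+o(1))$ and $(1+o(1))\binom r\delta p_y$. Both $\delta$ and $k$ may grow. In fact, for $r\le n/2$ the condition $\delta+k=o(r)$ describes exactly the range in which $F=o(n)$. If in addition $r=o(n)$, Theorem 18 characterizes the possible limit distributions by one integral inequality.

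Theorem 19 covers all $\delta\ge1$ and $\delta+k<r<n$. With $\ell=\delta\ln(er/\delta)$ and $\sigma=(k+\ell)(n-r)/r$, it gives
$$F-k=\Theta\Big(\min\Big\{n-r,\ \sigma+\frac{\ell}{\ln(2+\ell/\sigma)}\Big\}\Big)$$
with absolute constants. For large samples this improves the order of (1). For example, if $\delta$, $k$ and $\varepsilon>0$ are fixed and $n-r\le n^{1-\varepsilon}$, then $F$ is bounded.

Section 3 puts the union bound in the form we need. The main new step is in Section 4. There we show that bases with many violators cannot cover the possible samples more efficiently than independent events would. The proof combines the Harris inequality [12] with two-round exposure, a standard device for random graphs [13]. The lower bounds in Section 5 use random violator sets, as in [8, Lemma 15], but we also randomize their sizes.

The lower-order terms remain open for $r>n/2$ and for $\delta+k$ proportional to $r$. Our lower bounds concern consistent spaces, and we make no sharpness claim for spaces with locality.

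## 2 Basics and Definitions

Throughout, $\delta\ge1$, $k\ge0$ and $\delta+k<r<n$ are integers. We write
$$u=n-r,\qquad \bar r=r-\delta,\qquad \bar n=n-\delta=\bar r+u,$$
$$M=\binom r\delta,\qquad L=\ln M,\qquad N=\sum_{\alpha=0}^\delta\binom r\alpha,\qquad \ell=\delta\ln\frac{er}\delta .$$
We use the standard estimates $r\le M\le N\le e^\ell$, $L\ge\delta\ln(r/\delta)$ and $\ln(er)\le\ell\le r$.

### 2.1 Consistent Spaces and Removal

▶ **Definition 1** ([8]). A *consistent space* consists of an $n$-element set $H$ and a map $V:2^H\to2^H$ with $G\cap V(G)=\emptyset$ for all $G$. It has *dimension at most $\delta$* if each $G\subseteq H$ contains a set $B$ with $|B|\le\delta$ and $V(B)=V(G)$.

From now on, a *space* is a consistent space of dimension at most $\delta$, and $R$ is a uniformly random $r$-subset of $H$.

▶ **Definition 2.** A *rule* $P_k$ selects a $k$-subset $K_R$ of each $r$-set $R$. Put $V_{P_k}(R)=V(R\setminus K_R)$. We denote by $F=F(n,r,\delta,k)$ the maximum of $\mathbb E|V_{P_k}(R)|$ over all spaces and rules.

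We often work with the *excess* $Y=\max\{|V_{P_k}(R)|-k,0\}$. By consistency, $Y\le u$.

### 2.2 Probabilistic Tools

Let $I(\mu)=\mu-k-k\ln(\mu/k)$ for $\mu>k$, and $I(\mu)=0$ for $0\le\mu\le k$. For $k=0$ this means $I(\mu)=\mu$. The function $I$ is convex. We use three published results.

▶ **Fact 3.** *Let $J$ be hypergeometric with mean $\mu$.*

1. *If $\mu>k$, then $\Pr[J\le k]\le e^{-I(\mu)}\le e^{-(\mu-k)^2/(2\mu)}$ [13, Theorems 2.1 and 2.10].*
2. *If $\mu\le k$, then $\Pr[J\le k]\ge1/2$. Indeed, $J$ is distributed as a sum of independent Bernoulli variables [17], and such a sum has a median in $\{\lfloor\mu\rfloor,\lceil\mu\rceil\}$ [14].*
3. *(Harris [12].) If the elements of a finite set are selected independently, then increasing events $A_1,\dots,A_j$ satisfy $\Pr[\bigcap_i A_i]\ge\prod_i\Pr[A_i]$.*

### 2.3 The Quantile Function

Mark $x$ out of $\bar n$ elements. Let $\Phi(x,s)$ be the probability that a random $s$-subset contains at most $k$ marked elements. Note that $\Phi(x,s)=\Phi(s,x)$.

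▶ **Lemma 4.** *For $x>k$, the sequence $s\mapsto\Phi(x,s)$ is log-concave, and for $s<\bar n$,*
$$\Phi(x,s)-\Phi(x,s+1)=\frac{x-k}{\bar n-s}\,\Pr[\text{the $s$-subset contains exactly $k$ marked elements}].$$

**Proof.** Order the elements at random. Then $\Phi(x,s)$ is the probability that the $(k+1)$st marked element comes after position $s$, which gives the formula. This element is at position $i$ with probability $\binom{i-1}k\binom{\bar n-i}{x-k-1}/\binom{\bar n}x$. These probabilities form a log-concave sequence supported on an interval, so their tail sums are log-concave as well. ◀

Put $p_y=\Phi(k+y,\bar r)=\Phi(\bar r,k+y)$ for $0\le y\le u$, and $p_y=0$ for $y>u$. Equivalently, arrange $\bar r$ black and $u$ white balls in random order. Then $p_y$ is the probability that at least $y$ of the first $k+y$ balls are white. We have $1=p_0>p_1>\dots>p_u>0$.

▶ **Definition 5.** Let $\varphi:[0,u]\to\mathbb R$ be the piecewise linear function with $\varphi(y)=-\ln p_y$ at the integers. Let $Q$ be its inverse, extended by $Q(t)=0$ for $t<0$ and $Q(t)=u$ for $t>\varphi(u)$.

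By Lemma 4, $\varphi$ is convex. Hence $Q$ is nondecreasing, and concave on $[0,\infty)$.

▶ **Lemma 6.** *For $t\ge0$ we have $k+Q(t)\le\frac{\bar n}{\bar r}\big(k+\sqrt{2kt}+t\big)$.*

**Proof.** By Fact 3(1), the convex function $y\mapsto I((k+y)\bar r/\bar n)$ is at most $\varphi$ at the integers, and hence on all of $[0,u]$. So $I((k+Q(t))\bar r/\bar n)\le t$. On the other hand, $I(k+\sqrt{2kt}+t)\ge t$. This is clear for $k=0$, and otherwise follows from $\ln(1+v+v^2/2)\le v$ with $v=\sqrt{2t/k}$. Since $I$ increases strictly on $[k,\infty)$, the claim follows. ◀

## 3 An Upper Bound for All Parameters

This section contains the classical union bound [15, 8], written as an exponential moment bound.

Call a set $B$ with $|B|\le\delta$ a *candidate* if $B\subseteq R$ and $|V(B)\cap R|\le k$. Denote this event by $E_B$, and put $y_B=\max\{|V(B)|-k,0\}$. If $B\subseteq R\setminus K_R$ and $V(B)=V(R\setminus K_R)$, then $V(B)\cap R\subseteq K_R$. Therefore
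$$Y=y_B\quad\text{for some candidate }B. \tag{2}$$

▶ **Lemma 7.** *If $|B|=\alpha\le\delta$, then $\Pr[E_B]\le p_{y_B}\binom r\alpha/\binom n\alpha$, with equality for $\alpha=\delta$.*

**Proof.** We have $\Pr[B\subseteq R]=\binom r\alpha/\binom n\alpha$. Given $B\subseteq R$, we may generate $H\setminus R$ as the first $u$ elements in a random order of $H\setminus B$. The event $E_B$ says that at least $y_B$ of them lie in $V(B)$. The cases $y_B=0$ and $y_B>u$ are trivial. Otherwise $|V(B)|=k+y_B<\bar n$. Deleting $\delta-\alpha$ fixed elements outside $V(B)$ from the order can only help the event, and afterwards its probability is $p_{y_B}$. ◀

▶ **Theorem 8.** *Every space and rule satisfy $\mathbb E\,e^{\varphi(Y)}\le N$. Consequently,*
$$F\le k+Q(\ln N)\le\frac{n-\delta}{r-\delta}\big(k+\sqrt{2k\ell}+\ell\big).$$

**Proof.** By (2) and Lemma 7,
$$\mathbb E\,e^{\varphi(Y)}\le\sum_{|B|\le\delta,\ y_B\le u}\frac{\Pr[E_B]}{p_{y_B}}\le N.$$
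Jensen's inequality, used twice, gives $\mathbb EY\le Q(\mathbb E\varphi(Y))\le Q(\ln N)$. Now apply Lemma 6. ◀

## 4 An Upper Bound beyond the Union Bound

In this section we consider any sequence of parameters with
$$r\le n/2\qquad\text{and}\qquad \delta+k=o(r). \tag{A}$$
Asymptotic statements refer to this sequence and are uniform over spaces and rules. Under (A),
$$L\to\infty,\qquad \delta=o(L),\qquad L=o(r),\qquad N=(1+o(1))M,\qquad \bar n\le2u.$$

### 4.1 Estimates near the Threshold

For an integer $1\le y\le u$, put $x=k+y$. Let $J$ count the elements of a fixed $x$-set in a random $\bar r$-subset of $\bar n$ elements, so that $p_y=\Pr[J\le k]$. We use the notation
$$a=\frac yu,\qquad b=\frac k{\bar r},\qquad z=\frac{\bar r(a-b)^2}a,\qquad y_0=bu,$$
$$w=\Pr[J=k\mid J\le k],\qquad \eta=\mathbb E[k-J\mid J\le k],\qquad h_y=1-\frac{p_{y+1}}{p_y}.$$
Lemma 4, applied to $\Phi(\bar r,\cdot)$, gives
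$$h_y=w\,\frac{\bar r-k}{\bar n-x}. \tag{3}$$
This also holds for $y=0$.

By Lemma 6, $k+Q(2L)=o(n)$. So for all integers $0\le y\le Q(2L)$ we eventually have $y<u$ and $h_y\le(1+o(1))r/n\le0.6$, and hence
$$h_y\le\varphi(y+1)-\varphi(y)=-\ln(1-h_y)\le\min\{2h_y,1\}. \tag{4}$$

Call an integer $y\in[0,u]$ *relevant* if $L/5\le\varphi(y)\le2L$.

▶ **Lemma 9.** *Assume (A). Uniformly over relevant $y$:*

1. *$a>b$, $a=O((k+L)/r)$ and $z=\Theta(L)$;*
2. *$\eta\le a/(a-b)$ and $wa=(1+o(1))(a-b)$;*
3. *$h_y=(1+o(1))\frac rn(1-y_0/y)$ and $h_y(y-y_0)=\Theta(L)$.*

**Proof.** The mean $\mu=x\bar r/\bar n$ of $J$ satisfies $\mu-k=u\bar r(a-b)/\bar n$. Since $p_y<1/2$, Fact 3(2) gives $a>b$. Thus $\mu-k\ge\bar r(a-b)/2$ and $\mu\le\bar ra$. Fact 3(1) now yields $z/8\le\varphi(y)\le2L$. Consequently,
$$a\le2b+\frac{(a-b)^2}a\le\frac{2k+16L}{\bar r}=o(1).$$

The probabilities $f(i)=\Pr[J=i]$ obey
$$(x-i)(\bar r-i)f(i)=(i+1)(u-x+i+1)f(i+1). \tag{5}$$
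For $1\le i\le k$ this gives
$$\frac{f(i-1)}{f(i)}\le\frac{k(u-y)}{y(\bar r-k)}=\frac{b(1-a)}{a(1-b)}\le\frac ba .$$
Hence $\Pr[J\le k-j]\le(b/a)^jp_y$ for $j\ge1$, and summing gives $\eta\le a/(a-b)$.

Next, $(x-i)(\bar r-i)-i(u-x+i)=\bar n(\mu-i)$. As in the classical computation of mean deviations, (5) telescopes to
$$\bar n\sum_{i\le k}(\mu-i)f(i)=y(\bar r-k)f(k).$$
Dividing by $u\bar rp_y$ gives $wa(1-b)=a-b+\eta\bar n/(u\bar r)$. With the bound on $\eta$ we obtain
$$a-b\le wa(1-b)\le(a-b)(1+2/z). \tag{6}$$
Since $y-y_0=u(a-b)$, equations (3) and (6) imply
$$z/2\le h_y(y-y_0)=O(z+1).$$

By Fact 3(2), $\varphi(\lfloor y_0\rfloor)\le\ln2$. Convexity and (4) therefore give
$$L/5\le\varphi(y)\le\ln2+2h_y(y-y_0+1)=O(z+1).$$
So $z=\Theta(L)$, and in particular $z\to\infty$. The remaining claims follow from (6) and (3), using $b=o(1)$ and $b/a=y_0/y$. ◀

### 4.2 The Probability of Having No Candidate

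The union bound would be sharp if the events $E_B$ could be made almost disjoint. They are not monotone, since $E_B$ asks for some elements to be present and for others to be absent. We separate these two demands by first exposing most of the sample. The exposed part almost always contains a given candidate, but it rarely makes that set likely to become one.

▶ **Lemma 10.** *Assume (A). In any space, let $\mathcal B$ be a family of $\delta$-sets $B$ for which $y_B$ is relevant, and let $\lambda=\sum_{B\in\mathcal B}\Pr[E_B]$. Then, uniformly in $\mathcal B$,*
$$\Pr[\text{no }B\in\mathcal B\text{ is a candidate}]\ge e^{-\lambda}-o(1).$$

**Proof.** Let $\omega\to\infty$ so slowly that $\omega\delta/L\to0$ and $\omega^2(k+L)/r\to0$. Put
$$m=\lceil\omega r/L\rceil,\qquad \Delta=\sqrt{\omega m},\qquad \pi=\frac{m-\Delta}{u+m}.$$
Then $\delta m=o(r)$, $\Delta=o(m)$ and $0<\pi=o(1)$. By Lemma 9(1), uniformly over relevant $y$,
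$$\begin{gathered}m(a-b)^2=\Theta(\omega a)=o(1),\qquad (a-b)\Delta=\Theta(\omega\sqrt a)=o(1),\\ \frac{a\Delta}{(a-b)m}=\Theta(\sqrt a)=o(1).\end{gathered} \tag{7}$$

Let $S$ be a random $(r-m)$-subset of $H$. Given $S$, we extend it in two independent ways. Adding a random $m$-subset of $H\setminus S$ gives $R$. Adding each element of $H\setminus S$ independently with probability $\pi$ gives $R^*$. The size $Z=|R^*\setminus S|$ is binomial with mean $m-\Delta$ and is independent of $S$. For $B\in\mathcal B$, define
$$q_B(S)=\Pr\big[B\subseteq S,\ |V(B)\cap R^*|\le k\ \big|\ S\big].$$
In the first two steps we fix $B$ and use the notation of Section 4.1 with $y=y_B$.

*Step 1: $\mathbb E\,q_B(S)\le(1+o(1))\Pr[E_B]$.*

Given $B\subseteq S$ and $Z$, the set $R^*\setminus B$ is a uniformly random $(\bar r-m+Z)$-subset of $H\setminus B$. Define $\kappa$ by
$$e^{-\kappa}=\frac{\Phi(x,\bar r+1)}{\Phi(x,\bar r)}=1-wa,$$
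where the second equality is Lemma 4. By Lemma 9(2), $\kappa=O(a-b)$. Log-concavity gives $\Phi(x,\bar r+j)\le p_ye^{-\kappa j}$ for all admissible integers $j$, of either sign. Hence
$$\mathbb E\,q_B(S)\le\Pr[B\subseteq S]\,p_y\,\mathbb Ee^{\kappa(m-Z)}.$$
Here $\Pr[B\subseteq S]\,p_y\le\Pr[E_B]$, and by (7),
$$\mathbb Ee^{\kappa(m-Z)}\le\exp\big(\kappa m-(m-\Delta)(1-e^{-\kappa})\big)\le\exp\big(\kappa\Delta+m\kappa^2/2\big)=1+o(1).$$

*Step 2: $\mathbb E[q_B(S)\mid E_B,\ B\subseteq S]=O(1/\omega)$.*

Condition on $E_B$ and $B\subseteq S$. Since $R$ and $R^*$ are independent given $S$, we must bound the conditional probability that $|V(B)\cap R^*|\le k$.

The variable $J'=|V(B)\cap R|$ is distributed as $J$ conditioned on $J\le k$. Given $R$, the set $R\setminus S$ is a random $m$-subset of $R\setminus B$. Let $W^-$ count the elements of $V(B)\cap R$ that are missing from $R^*$. Given $R$, this is a sum of $J'\le k$ negatively correlated indicators, each with mean $(m/\bar r)(1-\pi)$. So its mean and variance are at most $bm(1-\pi)$.

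Given $R$, fix $y$ elements of $V(B)\setminus R$, and let $W^+$ count those that lie in $R^*$. This variable is binomial with mean $au\pi\le am$. We have
$$|V(B)\cap R^*|\ge J'-W^-+W^+.$$
Put $g=(a-b)m$. From $u\pi=m(1-\pi)-\Delta$ and (7),
$$au\pi-bm(1-\pi)=g(1-\pi)-a\Delta=(1-o(1))g.$$
Thus $|V(B)\cap R^*|\le k$ forces at least one of
$$k-J'\ge g/4,\qquad W^-\ge bm(1-\pi)+g/4,\qquad W^+\le au\pi-g/4.$$
By the inequalities of Markov and Chebyshev, Lemma 9(2) and (7), these events have total probability at most
$$\frac{4\eta}g+\frac{32am}{g^2}\le\frac{36a}{m(a-b)^2}=O(1/\omega).$$

*Step 3: the correlation inequality.*

Call $B\in\mathcal B$ *light* for $S$ if $B\subseteq S$ and $q_B(S)\le\omega^{-1/2}$. We have $\Pr[B\not\subseteq S\mid E_B]\le\delta m/r$. Step 2 and Markov's inequality therefore give
$$\Pr[\text{some candidate in $\mathcal B$ is not light}]\le\lambda\big(\delta m/r+O(\omega^{-1/2})\big)=o(1)\cdot\lambda. \tag{8}$$

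Let $\mathcal U_S$ be the family of sets $G\supseteq S$ with $|V(B)\cap G|>k$ for every light $B$. For fixed $S$, each of these conditions is increasing in $G$. Fact 3(3) yields
$$\Pr[R^*\in\mathcal U_S\mid S]\ge\prod_{B\text{ light}}(1-q_B(S))\ge\exp\Big(-\frac{\sum_{B\in\mathcal B}q_B(S)}{1-\omega^{-1/2}}\Big).$$
By Jensen's inequality and Step 1, $\Pr[R^*\in\mathcal U_S]\ge e^{-(1+o(1))\lambda}$.

If $Z\le m$, adding $m-Z$ random elements to $R^*$ produces a set that, given $S$, is distributed as $R$. The family $\mathcal U_S$ is increasing, and $\Pr[Z>m]\le m/\Delta^2=1/\omega$. So $\Pr[R\in\mathcal U_S]\ge\Pr[R^*\in\mathcal U_S]-1/\omega$. If $R\in\mathcal U_S$, then no light set is a candidate. With (8) we conclude that
$$\Pr[\text{no }B\in\mathcal B\text{ is a candidate}]\ge e^{-(1+\varepsilon)\lambda}-\varepsilon-\varepsilon\lambda,$$
where $\varepsilon=o(1)$ depends only on the parameters. This proves the lemma for $\lambda\le\varepsilon^{-1/2}$. For larger $\lambda$ it is trivial, as $e^{-\lambda}=o(1)$. ◀

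### 4.3 Tail and Expectation after Removal

We measure the excess on the scale
$$T=\varphi(Y)-L.$$
For real $s$, let $\lambda(s)$ be the sum of $\Pr[E_B]$ over all $\delta$-sets $B$ with $y_B\le u$ and $L+s<\varphi(y_B)\le2L$.

▶ **Lemma 11.** *We have $\lambda(s)\le e^{-s}$ and $\int_{\mathbb R}\lambda(s)e^s\,ds\le1$. Under (A), for each fixed $C$ and uniformly in $s\ge-C$,*
$$\Pr[T\le s]\ge e^{-\lambda(s)}-o(1).$$

**Proof.** By Lemma 7, a set $B$ counted in $\lambda(s)$ has $\Pr[E_B]=e^{L-\varphi(y_B)}/\binom n\delta$. So it contributes at most $e^{-s}/\binom n\delta$ to $\lambda(s)$, and $1/\binom n\delta$ to the integral. This proves the first two claims.

If $T>s$, then by (2) some candidate has $\varphi(y_B)>L+s$. Such a candidate of size less than $\delta$ exists with probability at most $(N-M)e^{-L-s}=o(1)$. A candidate of size $\delta$ with $\varphi(y_B)>2L$ exists with probability at most $Me^{-2L}=o(1)$. Lemma 10 applies to the remaining sets. ◀

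▶ **Theorem 12.** *Assume (A). For every space and rule,*
$$\mathbb E|V_{P_k}(R)|\le k+Q(L-1+o(1)),$$
*and uniformly over integers $0\le y\le u$,*
$$\Pr[|V_{P_k}(R)|\ge k+y]\le1-e^{-Mp_y}+o(1).$$

**Proof.** Fix $C>0$. If $Mp_y\le e^C$, let $s$ increase to $\varphi(y)-L$ in Lemma 11 and use $\lambda(s)\le e^{-s}$. This gives the tail bound. If $Mp_y>e^C$, the tail bound holds trivially with error $e^{-C}$. Since $C$ is arbitrary, the second claim follows.

By Theorem 8, $\Pr[T>s]\le(N/M)e^{-s}\le2e^{-s}$. Lemma 11 then gives
$$\mathbb ET\le-C+\int_{-C}^\infty\Pr[T>s]\,ds\le-C+\int_{-C}^C\big(1-e^{-\lambda(s)}\big)\,ds+2e^{-C}+o(1).$$
For $s\ge0$ we use $1-e^{-\lambda}\le\lambda e^s$. For $s<0$ we use $e^{-\lambda-s}\ge1-\lambda-s$, in the form
$$1-e^{-\lambda}\le1-(1-s)e^s+\lambda e^s.$$
Since $\int\lambda(s)e^s\,ds\le1$, we obtain
$$\mathbb ET\le1-\int_{-C}^0(1-s)e^s\,ds+2e^{-C}+o(1).$$
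The last integral tends to 2 as $C\to\infty$. Hence $\mathbb ET\le-1+o(1)$. Concavity gives $\mathbb EY\le Q(L+\mathbb ET)$, which proves the first claim. ◀

## 5 Matching Lower Bounds

▶ **Lemma 13.** *For every probability distribution $\nu$ on $\{0,\dots,u\}$ there is a random space, together with a rule, such that for $0\le y\le u$,*
$$\Pr[|V_{P_k}(R)|\ge k+y]\ge1-\Big(1-\sum_{j\ge y}\nu(j)p_j\Big)^M,$$
*with equality for $y\ge1$. The probability is over both the space and $R$.*

**Proof.** Independently for each $\delta$-set $B$, draw $y_B$ from $\nu$ and let $V(B)$ be a random $(k+y_B)$-subset of $H\setminus B$. For $|G|<\delta$ put $V(G)=\emptyset$. For $|G|>\delta$, let $V(G)$ be a largest set $V(B)$ with $B\subseteq G$, $|B|=\delta$ and $V(B)\cap G=\emptyset$. If no such $B$ exists, put $V(G)=\emptyset=V(\emptyset)$. This defines a consistent space of dimension at most $\delta$.

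The rule selects a candidate $B$ of size $\delta$ with largest $y_B$. It removes $V(B)\cap R$ and further elements of $R\setminus B$, for a total of $k$. Then $|V_{P_k}(R)|=k+y_B$. If there is no candidate of size $\delta$, any removal gives $V_{P_k}(R)=\emptyset$.

For fixed $R$, each of its $M$ subsets of size $\delta$ is independently a candidate with $y_B\ge y$ with probability $\sum_{j\ge y}\nu(j)p_j$. ◀

The estimates for $1-e^{-\lambda(s)}$ in the proof of Theorem 12 are equalities when $\lambda(s)=\max\{-s,0\}$. This tells us how to choose $\nu$.

▶ **Lemma 14.** *Let $\xi$ be exponentially distributed with mean 1. For all parameters,*
$$F\ge k+\mathbb E\,Q(L-\xi)-2.$$

**Proof.** Apply Lemma 13 with $\nu$ the distribution of $\lfloor Q(L-\xi)\rfloor$. The variable $L-\xi$ has density $e^t/M$ on $(-\infty,L]$, and $p_{\lfloor Q(t)\rfloor}\ge e^{-t}$ for $t\ge0$. For each integer $y$ with $\varphi(y)\le L$ we get
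$$\sum_{j\ge y}\nu(j)p_j\ge\int_{\varphi(y)}^L\frac{e^t}M\,e^{-t}\,dt=\frac{L-\varphi(y)}M .$$
Hence $\Pr[|V_{P_k}(R)|\ge k+y]\ge1-e^{\varphi(y)-L}$.

For $y\ge1$ the right-hand side equals $\Pr[Q(L-\xi)\ge y]$. Summing over $y$ gives $\mathbb EY\ge\mathbb E\,Q(L-\xi)-1$. For $y=0$ we get $\Pr[|V_{P_k}(R)|<k]\le1/M$. So $\mathbb E|V_{P_k}(R)|\ge k+\mathbb EY-k/M$, where $k/M<1$. Some outcome of the random space attains at least this average. ◀

▶ **Lemma 15.** *Assume (A), and let $D$ be the right derivative of $Q$ at $L$. Then $D=\Omega(n/r)$ and*
$$\mathbb E\,Q(L-\xi)\ge Q(L)-(1+o(1))D.$$

**Proof.** Let $L/4\le t\le L$, $y=\lfloor Q(t)\rfloor$ and $y'=\lfloor Q(L)\rfloor$. By (4), $\varphi(y)\ge t-1$. So $y$ and $y'$ are relevant, and $y'-y\le(L-t+1)/h_y$. Lemma 9(3) gives
$$1\le\frac{h_{y'}}{h_y}\le(1+o(1))\Big(1+\frac{y'-y}{y-y_0}\Big)\le1+o(1)+O\Big(\frac{L-t+1}L\Big).$$
The right derivatives satisfy $1/Q'(t)=-\ln(1-h_y)$ and $1/D=-\ln(1-h_{y'})=O(r/n)$. On $[0,0.6]$ the function $-\ln(1-h)$ is at least $h$ and has derivative at most 3. Therefore
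$$\frac{Q'(t)}D\le1+3\Big(\frac{h_{y'}}{h_y}-1\Big)\le1+o(1)+O\Big(\frac{L-t+1}L\Big).$$
Splitting the following integral at $L/4$, we find
$$Q(L)-\mathbb E\,Q(L-\xi)=\int_0^LQ'(t)e^{t-L}\,dt\le(1+o(1))D+e^{-3L/4}Q(L).$$
Finally, Lemma 9 at $y'$ gives $Q(L)/D=O(y'h_{y'})=O(r(a-b))=O(\sqrt{rL})$. Since $r\le e^L$, the last term above is $o(D)$. ◀

## 6 Tight Bounds

### 6.1 The Worst-Case Expectation and Tail

▶ **Theorem 16.** *Let $r\le n/2$ and $\delta+k=o(r)$, and put $L=\ln\binom r\delta$. Then*
$$k+Q(L-1-o(1))-2\le F\le k+Q(L-1+o(1)).$$
*If $r=o(n)$, the term $-2$ can be omitted. Moreover, uniformly over integers $0\le y\le n-r$,*
$$\max_{(H,V),\,P_k}\Pr[|V_{P_k}(R)|\ge k+y]=1-\exp\Big(-\tbinom r\delta p_y\Big)+o(1).$$

**Proof.** The upper bounds are Theorem 12. Lemmas 14 and 15 give $F\ge k+Q(L)-(1+\varepsilon)D-2$ with $\varepsilon=o(1)$. By concavity, $Q(L)-(1+\varepsilon)D\ge Q(L-1-\varepsilon)$. If $r=o(n)$, then $D\to\infty$, and we can absorb the 2 into $\varepsilon D$.

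For the tail, apply Lemma 13 with $\nu$ concentrated on $y$, and use $(1-p_y)^M\le e^{-Mp_y}$. ◀

▶ **Corollary 17.** *Let $\delta$ and $k$ be fixed, $r\to\infty$ and $r=o(n)$. Then*
$$F=\frac{\delta\ln r+k\ln\ln r+\ln\frac{\delta^k}{\delta!\,k!}-1+o(1)}{\ln\frac n{n-r}} .$$
*If $r\ln r=o(n)$, the denominator can be replaced by $r/n$.*

**Proof.** Put $\gamma=\ln\frac n{n-r}=\frac rn(1+O(r/n))$. For relevant $y$, let $v=\gamma y=(1+o(1))\bar ra$. Lemma 9(1) and $z\le\bar ra$ give $v=\Theta(\ln r)$. Hence $b/a\to0$, and $w\to1$ by Lemma 9(2). Now
$$wp_y=\Pr[J=k]=\binom{k+y}k\prod_{i<k}\frac{\bar r-i}{\bar n-y-i}\cdot\prod_{i<y}\Big(1-\frac{\bar r}{\bar n-i}\Big).$$
The part before the dot is $(1+o(1))v^k/k!$. The logarithm of the last product is $-v+O(y/n+ry^2/n^2)=-v+o(1)$. So
$$\varphi(y)=v-k\ln v+\ln k!+o(1).$$
By Theorem 16 and (4), the integer $y=\lfloor F-k\rfloor$ satisfies $\varphi(y)=L-1+o(1)$. For this $y$ we get $v=L+k\ln L-\ln k!-1+o(1)$. It remains to insert $L=\delta\ln r-\ln\delta!+o(1)$ and $\gamma F=v+o(1)$. ◀

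For $\delta=1$ and $k=0$, the spaces of Lemma 13 come from directed graphs. This gives the value of the game in the introduction.

### 6.2 Limit Distributions

▶ **Theorem 18.** *Let $r=o(n)$ and $\delta+k=o(r)$, and let $\Psi$ be the distribution function of a probability measure on $\mathbb R$. There are spaces and rules for which $T=\varphi(Y)-L$ converges in distribution to $\Psi$ if and only if*
$$\int_{\mathbb R}e^s\ln\frac1{\Psi(s)}\,ds\le1 .$$

**Proof.** Suppose that $T$ converges to $\Psi$. At each continuity point $s$, Lemma 11 gives $-\ln\Psi(s)\le\liminf\lambda(s)$. The integral condition follows from Fatou's lemma and $\int\lambda(s)e^s\,ds\le1$.

Conversely, assume the condition. Then $\Psi>0$ everywhere. Let $\rho$ be the measure with $\rho((s,\infty))=-\ln\Psi(s)$. By Fubini's theorem, $\int e^t\,d\rho(t)\le1$. Draw $\tau$ from $e^t\,d\rho(t)$, assigning any missing mass to $-\infty$. Put $y=\lfloor Q(L+\tau)\rfloor$ if $|\tau|\le L/2$, and $y=0$ otherwise. In the first case $\varphi(y)=L+\tau-o(1)$ uniformly, by (4) and $r=o(n)$. Use the distribution of $y$ as $\nu$ in Lemma 13.

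Fix a continuity point $s$ of $\Psi$. Averaging over the random space,
$$\mathbb E\lambda(s)=M\sum_{j:\ \varphi(j)>L+s}\nu(j)p_j\ \longrightarrow\ \rho((s,\infty))=-\ln\Psi(s).$$
Also, $\lambda(s)$ is the average of $\binom n\delta$ independent variables with values in $[0,e^{-s}]$. So it converges to $-\ln\Psi(s)$ in probability.

Let $X_s=\Pr_R[T\le s]$, viewed as a function of the random space. By Lemma 11, $X_s\ge\Psi(s)-o(1)$ with probability tending to 1. By Lemma 13, $\mathbb EX_s=(1-\mathbb E\lambda(s)/M)^M\to\Psi(s)$. Together these imply $X_s\to\Psi(s)$ in probability. A diagonal choice over a countable dense set of continuity points yields the required spaces. ◀

### 6.3 Arbitrary Sample Sizes

▶ **Theorem 19.** *Let $\delta\ge1$, $k\ge0$ and $\delta+k<r<n$.*

1. *We have*
$$\frac{L-1}{\ln N}\,Q(\ln N)-2\le F-k\le Q(\ln N).$$
*The factor $(L-1)/\ln N$ tends to 1 as $r\to\infty$, uniformly for $\delta\le r/2$.*
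2. *With $\sigma=(k+\ell)u/r$ and absolute implied constants,*
$$F-k=\Theta\Big(\min\Big\{u,\ \sigma+\frac\ell{\ln(2+\ell/\sigma)}\Big\}\Big).$$

**Proof.** Concavity gives $Q(t)\ge tQ(\ln N)/\ln N$ for $0\le t\le\ln N$, and this is trivial for $t<0$. So the inequalities in part 1 follow from Lemma 14 and Theorem 8. For $\delta\le r/2$ we have $N\le(\delta+1)M$ and $L\ge\max\{\ln r,\delta\ln2\}$. Hence $\ln N=L+O(\ln L)$ as $r\to\infty$, which completes part 1.

For part 2, it suffices to treat $\delta\le r/2$. Indeed, $F-k$ is nondecreasing in $\delta$ and at most $u$, and the claimed expression is $\Theta(u)$ for all $\delta\ge\lfloor r/2\rfloor$. So we may assume $\bar r\ge r/2$ and $L\ge\ell/3$. Put $\theta=\ell/\sigma$. Then $\theta\le r/u\le r$, and so $\ln(2+\theta)\le\ell$.

*Upper bound.* If $u\ge r/100$, Theorem 8 gives $F=O(\sigma)$. Otherwise let
$$y=\Big\lceil C\Big(\sigma+\frac\ell{\ln(2+\theta)}\Big)\Big\rceil$$
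for a large absolute constant $C\ge4$. Rounding costs at most a factor of 2. We show that $F-k\le y$, for which we may assume $y\le u$. The ball model of Section 2.3 gives
$$p_y\le\binom{k+y}y\Big(\frac u{\bar n}\Big)^y\le\Big(2e\Big(\frac\sigma y+\frac ur\Big)\Big)^y .$$
We have
$$\frac ur\le\min\Big\{\frac1{100},\frac1\theta\Big\},\qquad \frac\sigma y\le\frac1{C(1+\theta/\ln(2+\theta))}.$$
For large $C$, both are at most $(2+\theta)^{-1/4}/(4e)$. Thus $\varphi(y)\ge\frac y4\ln(2+\theta)\ge\ell$, and $F-k\le Q(\ell)\le y$.

*Lower bound.* Let $y^*$ be the largest integer with $p_{y^*}\ge1/M$. Since $p_1\ge u/\bar n\ge1/r\ge1/M$, we have $y^*\ge1$. Apply Lemma 13 with $\nu$ uniform on $\{0,y^*\}$. As $k2^{-M}\le(r-2)2^{-r}\le1/8$, we get
$$F-k\ge(1-e^{-1/2})\,y^*-k2^{-M}\ge y^*/4 .$$
It remains to bound $y^*$ from below. Because $y^*\ge1$, the floors below cost at most a factor of 2.

Fact 3(2) gives $y^*\ge\lfloor ku/r\rfloor$. For $y\le u/2$, the first $y$ balls are all white with probability at least $(1+2r/u)^{-y}\ge e^{-2ry/u}$. So also $y^*\ge\lfloor Lu/(2r)\rfloor$. Together these give $y^*=\Omega(\sigma)$, which settles the case $\theta\le1$.

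Now let $\theta>1$, so that $u<r$. Put
$$y=\Big\lfloor\min\Big\{\frac u2,\ \frac\ell{12\ln(2+\theta)}\Big\}\Big\rfloor .$$
We show that $y^*\ge y$, for which we may assume $y\ge1$. Since $y\le\ell$, the first $k+y$ positions contain $y$ disjoint blocks of length $\lfloor(k+y)/y\rfloor\ge(k+\ell)/(2\ell)$. Inspect the blocks in turn, leaving each block as soon as a white ball appears in it. Whatever has been seen so far, the next inspected ball is white with probability at least $u/(2\bar n)\ge u/(4r)$. So each block yields a white ball with conditional probability at least $1-e^{-1/(8\theta)}\ge1/(16\theta)$. Hence
$$\varphi(y)\le y\ln(16\theta)\le4y\ln(2+\theta)\le\ell/3\le L,$$
and $y^*\ge y$. ◀
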